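# WHICH $f$-DIVERGENCE BALLS SURVIVE OUTLIERS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributionally robust optimization (DRO) over an $f$-divergence ball when an $\varepsilon$-fraction of the samples is adversarially corrupted. In ordinary convex stochastic optimization, a bound on the covariance of the subgradients suffices to tolerate outliers, with no bound on the loss values. We determine the divergences for which the same holds in DRO: the minimax error vanishes with $\varepsilon$ if and only if the generator of the divergence has compact domain. Thus KL, $\chi^2$ and all Cressie–Read balls force constant error, while any cap on the likelihood ratio makes them robust. For every generator with compact domain, one polynomial-time algorithm attains the optimal contamination error. For smooth generators and all but finitely many radii, the minimax rate with $N$ samples in dimension $d$ is $\varepsilon^{1/p}+N^{-1/(2p)}+\sqrt{d/N}$, up to a logarithm in the last term. The exponent $p\ge2$ is read off the graph of the generator and can jump as the radius varies.

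**Keywords.** Data contamination; Distributionally robust optimization; Minimax rates.

## 1. Introduction

Outlier-robust stochastic optimization usually assumes that the clean subgradients have bounded covariance [3, 8, 12]. Loss values need no control, because adding a function of the sample to the loss does not move the minimizer of its expectation. In $\ell_1$ regression, for instance, the labels may be of any size.

Li, Wright, and Diakonikolas [12] recently carried such gradient assumptions over to DRO. The problem is

$$\min_{\boldsymbol w\in\mathscr C}F(\boldsymbol w):=R_{\mathbb P}(\ell(\boldsymbol w;\cdot)),\qquad R_{\mathbb P}(X):=\sup\{\mathbb E_{\mathbb P}[qX]:\ \mathbb E_{\mathbb P}q=1,\ \mathbb E_{\mathbb P}\phi(q)\le\rho\}.\tag{1.1}$$

Here $\rho>0$, and the likelihood ratio $q$ is called a *weight*. The *generator* $\phi:\mathbb R\to[0,\infty]$ is closed and convex with $\phi(1)=0$. Its domain $I=\{\phi<\infty\}\subset[0,\infty)$ has endpoints $a<1<b\le\infty$. The data arrive as follows.

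**Definition 1.1** (Strong Contamination). Samples $\xi_1,\dots,\xi_N$ are drawn independently from $\mathbb P$. After seeing them, an adversary changes at most $\varepsilon N$ of them. The algorithm receives the result $\tilde\xi_1,\dots,\tilde\xi_N$.

The worst-case weight in (1.1) is determined by the loss values, which a gradient assumption leaves uncontrolled. This raises the question of the present paper: *for which generators does bounded subgradient covariance alone make (1.1) solvable from corrupted data, and with what error?*

### 1.1. Overview of Results

Let $\sigma^2$ bound the subgradient covariance, let $D$ bound the diameter of $\mathscr C$, and call $F(\boldsymbol w)-\min_{\mathscr C}F$ the *error*.

**A Dichotomy.** If $I$ is not compact, every algorithm has constant error for every $\varepsilon>0$ and every $N$, even in one-dimensional $\ell_1$ regression with bounded covariates (Theorem 3.1). This covers the KL, $\chi^2$, Cressie–Read, Hellinger and total variation balls. For the first three, a few large losses absorb the whole budget $\rho$ while receiving almost no mass, so the remaining samples are no longer reweighted.

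If $I$ is compact, a polynomial-time algorithm has error $O(\sigma D\,\Omega(\varepsilon))$ for small $\varepsilon$ and large $N$, where $\Omega$ is a modulus determined by $(\phi,\rho)$. We prove that $\Omega(\varepsilon)\to0$ and that this error is optimal up to an absolute constant (Theorems 3.2, 4.1 and 4.2). No smoothness or strict convexity of $\phi$ is needed. Bounded weights alone do not suffice: a generator that blows up at a finite endpoint falls on the impossible side.

**Explicit Rates.** Suppose $\phi$ is smooth on $(a,b)$. Call $t$ *visible* if $(1,\rho)$ lies in the triangle inscribed in the graph of $\phi$ at $a,t,b$. Let $p\ge2$ be the largest order of flatness of $\phi$ at a visible point (Definition 3.2). For all but finitely many radii at which the constraint can bind, the minimax error is

$$\tilde\Theta\Big(\sigma D\big(\varepsilon^{1/p}+N^{-1/(2p)}+\sqrt{d/N}\big)\Big).\tag{1.2}$$

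KL and Cressie–Read generators restricted to any $[0,b]$ have $p=2$.

The upper bounds use two ideas. First, any two candidate worst-case weights cross at most once, so if they use nearly the same budget, they are close at every scale of the loss. Second, the algorithm shrinks suspicious *increments* of the loss instead of deleting samples. This keeps the dimension out of the slow terms in (1.2).

### 1.2. Further Related Work

**DRO with Outliers:** The closest work is [12], with which we compare in Section 4.5. DORO [17] gives statistical upper and lower bounds for CVaR and $\chi^2$ balls under moment bounds on the loss values, without an efficient algorithm. Mulumudi et al. [14] treat CVaR under loss moments and oblivious contamination. Wasserstein balls are studied in [11], and Cressie–Read balls with clean data and bounded losses in [7].

**Stability of Risk Measures:** The *value* of a coherent risk measure is known not to be robust to contamination [2, 16]. Our question concerns differences of values, which can be robust. Bayraksan and Love [1] classify generators by their boundary behavior for modeling purposes. Levy et al. [10] bound the variance of mini-batch CVaR gradients by noting that the weights all move in one direction, and they show that such a bound fails for the $\chi^2$ ball. Lemma 3.3 extends that monotonicity to two multipliers, in the spirit of the cut criterion of [9].

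**Robust Statistics:** Describing minimax error by a modulus of continuity goes back to Donoho and Liu [6]; see also [18]. We use the standard spectral filter [4] and a probabilistic bound from [5]. Reusing one sample through a net of parameters follows [8].

## 2. Preliminaries

Throughout, $C,c$ are positive absolute constants, while $C_\phi,c_\phi$ may depend on $(\phi,\rho)$. Their values can change between occurrences.

### 2.1. Losses and Risks

**Assumption 2.1.** The set $\mathscr C\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. The loss $\ell(\boldsymbol w;\xi)$ is convex in $\boldsymbol w$ and integrable in $\xi$. A jointly measurable selection $\boldsymbol v(\boldsymbol w;\xi)\in\partial\ell(\boldsymbol w;\xi)$ satisfies
$$\|\mathrm{Cov}(\boldsymbol v(\boldsymbol w;\xi))\|_{\rm op}\le\sigma^2,\qquad\|\mathbb E\,\boldsymbol v(\boldsymbol w;\xi)\|_2\le L\qquad(\boldsymbol w\in\mathscr C).$$
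The algorithm knows these bounds, can evaluate $\ell$ and $\boldsymbol v$, and can project onto $\mathscr C$.

The risk $R_{\mathbb P}$ is monotone, convex and positively homogeneous, and it commutes with adding constants. It depends only on the law of $X$, since conditioning $q$ on $X$ preserves feasibility. We write
$$\Delta_{\mathbb P}(X,Y)=R_{\mathbb P}(X+Y)-R_{\mathbb P}(X),\qquad R'_{\mathbb P}(X;Y)=\lim_{u\downarrow0}\Delta_{\mathbb P}(X,uY)/u.$$

**Except in Section 3.1, $I=[a,b]$ is compact.** Then $\phi$ is continuous on $I$, and
$$|R_{\mathbb P}(X)-R_{\mathbb P}(X')|\le b\,\mathbb E|X-X'|.\tag{2.1}$$
Let $\bar\rho$ be the height at $t=1$ of the chord joining $(a,\phi(a))$ and $(b,\phi(b))$. If $\rho\ge\bar\rho$, every weight in $[a,b]$ with mean one is feasible. We call this the *box case* and normalize it to $\phi=0$ on $I$ and $\rho=1$. CVaR at level $\alpha$ is the box $[0,1/\alpha]$. In all cases, put $B=\max\{b,\phi(a),\phi(b),\rho\}$.

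### 2.2. Duality and Balanced Multipliers

For $\theta=(\eta,\lambda)\in\Theta:=\mathbb R\times[0,\infty)$, define
$$\Gamma(t)=(1-t,\ \rho-\phi(t)),\qquad h_\theta(x)=\max_{t\in I}\{tx+\langle\theta,\Gamma(t)\rangle\}.$$
The maximizers form $\partial h_\theta(x)$. The largest one, $T_\theta(x)$, is nondecreasing in $x$, and it is the only maximizer for all but countably many $x$.

**Fact 2.1** (Lagrange Duality; see [15]). *For integrable $X$, $R_{\mathbb P}(X)=\min_{\theta\in\Theta}\mathbb E\,h_\theta(X)$.*

**Definition 2.1** (Balance). Let $X$ have an atomless law, and let $q=T_\theta(X)$. The multiplier $\theta$ is *$\kappa$-balanced for $X$* if $|\mathbb Eq-1|\le\kappa$ and $\mathbb E\phi(q)\le\rho+\kappa$, and if in addition $\mathbb E\phi(q)\ge\rho-\kappa$ when $\lambda>0$.

**Lemma 2.1** (Derivatives of the Risk). *Let $X,Y$ be integrable.*

*(i) Suppose $X+uY$ is atomless for all $u$, and $e:\Theta\to\mathbb R$ is $\kappa$-Lipschitz in $\|\cdot\|_1$ with $\kappa\le c_\phi$. Then $U(u)=\min_\theta\{\mathbb Eh_\theta(X+uY)+e(\theta)\}$ is Lipschitz. Any minimizer $\theta_u$ is $\kappa$-balanced for $X+uY$, and $U'(u)=\mathbb E[T_{\theta_u}(X+uY)Y]$ for almost every $u$.*

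*(ii) Suppose a feasible weight $q$ attains the maximum in $h_\theta(X)$, that $\lambda(\rho-\mathbb E\phi(q))=0$, and that $h_\theta$ is differentiable at $X$ almost surely on $\{Y\ne0\}$. Then $R'_{\mathbb P}(X;Y)=\mathbb E[qY]$.*

*Proof.* (i) Testing with $t$ slightly above and below $1$ gives $h_\theta(x)\ge-b|x|+2c_\phi\|\theta\|_1$, so the minimum is attained. The maximizer $q=T_\theta(X+uY)$ is almost surely unique, so the gradient of the expectation in $\theta$ is $\mathbb E\Gamma(q)$. At $\theta_u$, its derivative along each feasible coordinate direction is at least $-\kappa$. This is the balance condition. Each $h_\theta$ is $b$-Lipschitz, so $U$ is Lipschitz. Finally, the differentiable function $u'\mapsto\mathbb Eh_{\theta_u}(X+u'Y)+e(\theta_u)$ touches $U$ from above at $u$.

(ii) We have $\mathbb E[q(X+uY)]\le R_{\mathbb P}(X+uY)\le\mathbb Eh_\theta(X+uY)$. The outer functions have the same value and derivative at $u=0$. □

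Adding a small independent Gaussian to $X$ makes every $X+uY$ atomless and changes $U$ arbitrarily little. We may therefore use (i) to bound increments of $U$ for any $X$.

## 3. Sensitivity of the Worst-Case Weights

### 3.1. Noncompact Domains: Impossibility

Since the loss values are unrestricted, an instance can magnify any discrepancy between directional derivatives of the risk.

**Lemma 3.1** (Two-Point Bound). *Let $\mathbb P,\mathbb P'$ be laws of an integrable pair $(X,Y)$, with $\mathbb EY^2\le1$ under both, and with finite support if $I$ is not compact. Suppose $R'_{\mathbb P}(X;Y)$ and $R'_{\mathbb P'}(X;Y)$ have midpoint $y_*$ and differ by $g>0$. Suppose also that $\mathrm{TV}(\mathbb P,\mathbb P')\le\varepsilon/3$ or $\mathrm{TV}(\mathbb P^N,\mathbb P'^N)\le1/3$. Consider the loss*
$$\ell(w;X,Y)=MX+\sigma w(Y-y_*),\qquad w\in[0,D].$$
*For large $M$, every algorithm has error at least $\sigma Dg/5$ with probability at least $1/3$ under one of the two laws.*

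*Proof.* By homogeneity, $F(w)-F(0)=M\Delta(X,\sigma wY/M)-\sigma wy_*$. As $M\to\infty$, this converges uniformly to $\sigma gw/2$ under one law and to $-\sigma gw/2$ under the other. For large $M$, the two errors therefore sum to at least $2\sigma Dg/5$ at every $w$.

Under either hypothesis, the two inputs can be coupled to coincide with probability at least $2/3$. Under the first, couple the samples one by one. By Markov's inequality, with probability at least $2/3$ they differ in at most $\varepsilon N$ places, which the adversary overwrites. When the inputs coincide, the common output has the stated error for one of the laws. □

**Theorem 3.1** (Impossibility). *Suppose $I$ is not compact. For every $\varepsilon>0$, every $N$ and every algorithm, there is a finitely supported instance with loss $|y-xw|$, $|x|\le1$, $w\in[0,1]$, on which the error is at least $c_\phi$ with probability at least $1/3$.*

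*Proof.* Let $A$ be an event with $\mathbb P(A)=0$ and $\mathbb P'(A)=\delta\le\varepsilon/3$, and let $\mathbb P=\mathbb P'(\cdot\mid A^c)$. We construct $|X|,|Y|\le1$ with $g\ge c_\phi$ for all small $\delta$. Lemma 3.1 with $\sigma=1/2$ and $D=1$ then applies. Up to an additive constant, its loss equals $|y-xw|$ with $y=MX+M+1$ and $x=(y_*-Y)/2$.

**Case 1: $\phi(t)\le C_\phi t$ for all $t\ge1$.** Take $X=Y=\mathbb 1_A$. For a small constant $g_0$ and $\delta\le g_0$, consider the weight equal to $g_0/\delta$ on $A$ and $(1-g_0)/(1-\delta)$ elsewhere. It has $\mathbb E\phi(q)\le C_\phi g_0+\phi(1-g_0)\le\rho$. Hence $R'_{\mathbb P'}(X;Y)=R_{\mathbb P'}(\mathbb 1_A)\ge g_0$, while $R'_{\mathbb P}(X;Y)=0$.

**Case 2: otherwise.** Either $\phi(t)/t\to\infty$ as $t\uparrow b$, and we set $\varsigma=1$, or $\phi(t)\to\infty$ as $t\downarrow a$, and we set $\varsigma=-1$. The set $I_0=\{\phi=0\}$ is compact, so some $t_1\in\operatorname{int}I$ has $\varsigma t_1>\max_{t\in I_0}\varsigma t$.

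Let $E$ be independent of $A$. Choose its probability $\pi$ so small that the weight equal to $t_1$ on $E$ and $(1-\pi t_1)/(1-\pi)$ elsewhere is feasible. Put $X=\varsigma\mathbb 1_A$ and $Y=\varsigma\mathbb 1_E$. Then $R'_{\mathbb P}(X;Y)=R_{\mathbb P}(Y)\ge\pi\varsigma t_1$.

Under $\mathbb P'$, let $q$ be any optimal weight for $X$, with conditional means $t$ on $A$ and $t'$ on $A^c$. As $\delta\to0$, we have $\delta t\to0$. For $\varsigma=1$ this follows from $\delta\phi(t)\le\rho$, and for $\varsigma=-1$ from $t\le1$. Thus $t'\to1$.

By Jensen's inequality, the two-valued weight $(t,t')$ is feasible, hence also optimal. It must exhaust the budget: otherwise $t$ could move further in direction $\varsigma$, as $I$ contains no endpoint on that side. Jensen's inequality is therefore tight, and
$$\mathbb E_{\mathbb P'}[\phi(q)\mid A^c]=\phi(t')\to0.$$
So the value of $q$ on $E\setminus A$ approaches $I_0$. By Danskin's theorem, $R'_{\mathbb P'}(X;Y)$ is the maximum of $\mathbb E[qY]$ over optimal $q$, which is at most $\pi\max_{t\in I_0}\varsigma t+o(1)$. The gap is bounded below. □

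In Case 2, which includes KL and all Cressie–Read generators with exponent $m>1$, the two instances have the same law of gradients. The adversary needs to change only labels.

### 3.2. Two Moduli

We return to compact $I$.

**Definition 3.1** (Moduli). Let $\Omega(\varepsilon)$ be the supremum of $|\Delta_{\mathbb P}(X,Y)-\Delta_{\mathbb P'}(X,Y)|$ over laws of an integrable pair $(X,Y)$ with $\mathrm{TV}(\mathbb P,\mathbb P')\le\varepsilon$ and $\mathbb EY^2\le1$ under both. Let $\omega(\kappa)$ be the supremum of $\|T_\theta(X)-T_{\theta'}(X)\|_{L^2}$ over atomless integrable $X$ and multipliers $\theta,\theta'$ that are $\kappa$-balanced for $X$.

By homogeneity, second moments at most $s^2$ give the bound $s\,\Omega(\varepsilon)$. Interpolating between $\mathbb P$ and $\mathbb P'$ by mixtures gives $\Omega(k\varepsilon)\le k\,\Omega(\varepsilon)$ for positive integers $k$.

**Lemma 3.2** (Comparison). *For $\varepsilon\le c_\phi$,*
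$$b\sqrt\varepsilon\le\Omega(\varepsilon)\le\omega(2B\varepsilon)+2b\sqrt\varepsilon,\qquad\omega(\varepsilon)\le C_\phi\,\Omega(\varepsilon).$$

*Proof.* For the first inequality, take $X=0$. Compare $Y=0$ with $Y=\varepsilon^{-1/2}\mathbb 1_A$, where $A$ has probability $\varepsilon$. Weight $b$ on $A$ is feasible for small $\varepsilon$.

For the second, write $\mathbb P=(1-\varepsilon)\mathbb P_0+\varepsilon\mathbb P_1$ and $\mathbb P'=(1-\varepsilon)\mathbb P_0+\varepsilon\mathbb P_1'$. Apply Lemma 2.1(i) with $e=0$ to both laws. The two minimizers at $u$ are $0$-balanced under their own laws, hence $2B\varepsilon$-balanced under $\mathbb P_0$. By Cauchy–Schwarz, the common part contributes at most $\omega(2B\varepsilon)$ to the difference of the derivatives. Each remaining part contributes at most $b\sqrt\varepsilon$. Integrate over $u\in[0,1]$.

For the third, let $\theta,\theta'$ be $\varepsilon$-balanced for $X$ under $\mathbb P_0$, with weights $q\ne q'$. Put $Y=(q-q')/\|q-q'\|_{L^2}$. We make $\theta$ exactly optimal by mixing in mass $\delta=C_\phi\varepsilon\le1/2$.

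Outside the box case, the origin is interior to the convex hull of $\Gamma(\operatorname{int}I)$. Hence there is a finitely supported random $t\in\operatorname{int}I$ such that $(1-\delta)\mathbb E\Gamma(q)+\delta\,\mathbb E\Gamma(t)$ has first coordinate zero and second coordinate nonnegative, the latter being zero if $\lambda>0$. In the box case, balance forces $\lambda=0$, and only the first coordinate needs correction.

Give the added mass the values $X=\eta+\lambda s(t)$ with $s(t)\in\partial\phi(t)$, $Y=0$, and weight $t$. For the resulting law $\mathbb P$, Lemma 2.1(ii) gives $R'_{\mathbb P}(X;Y)=(1-\delta)\mathbb E_{\mathbb P_0}[qY]$. Construct $\mathbb P'$ from $\theta'$ in the same way. Applying the definition of $\Omega$ to $uY$ and letting $u\downarrow0$ gives $(1-\delta)\|q-q'\|_{L^2}\le\Omega(\delta)\le C_\phi\Omega(\varepsilon)$. □

### 3.3. Compact Domains: The Moduli Vanish

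**Lemma 3.3** (Single Crossing). *Let $\theta,\theta'$ be $\kappa$-balanced for $X$, with $\lambda\le\lambda'$ and weights $q,q'$. If $\lambda=\lambda'$, then $q-q'$ has constant sign, so $\mathbb E|q-q'|\le2\kappa$. If $\lambda<\lambda'$, put*
$$s=\frac{\eta-\eta'}{\lambda'-\lambda},\qquad x_0=\eta+\lambda s,\qquad\psi(t)=\phi(t)-st,\qquad[t_-,t_+]=\operatorname*{arg\,min}_I\psi.$$
*Then $t_+\le q'\le q$ on $\{X>x_0\}$ and $q\le q'\le t_-$ on $\{X<x_0\}$. Moreover,*
$$\Lambda:=\psi(q)-\psi(q')\ge0,\qquad\mathbb E\Lambda\le2\kappa(1+|s|).\tag{3.1}$$

*Proof.* If $\lambda=\lambda'$, then $T_\theta$ and $T_{\theta'}$ are translates of one monotone function.

Otherwise, $x_0=\eta'+\lambda's$ as well. Thus $q$ maximizes $t(X-x_0)-\lambda\psi(t)$, and $q'$ maximizes $t(X-x_0)-\lambda'\psi(t)$. Adding the two optimality inequalities gives $(\lambda'-\lambda)\Lambda\ge0$. When $X>x_0$, both objectives increase strictly on $[a,t_+]$, so $q,q'\ge t_+$. Since $\psi$ increases strictly on $[t_+,b]$, we get $q\ge q'$. The case $X<x_0$ is symmetric.

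Finally, $\lambda'>0$ gives $\mathbb E\phi(q)-\mathbb E\phi(q')\le2\kappa$, and we also have $|\mathbb E(q-q')|\le2\kappa$. □

**Theorem 3.2** (Vanishing Modulus). *If $I$ is compact, then $\omega(\varepsilon)\to0$ and $\Omega(\varepsilon)\to0$ as $\varepsilon\to0$. In the box case, $\omega(\varepsilon)\le\sqrt{2b\varepsilon}$ and $\Omega(\varepsilon)\le4b\sqrt\varepsilon$ for small $\varepsilon$.*

*Proof.* By Lemma 3.2 it suffices to treat $\omega$. In the box case $\lambda=\lambda'=0$, so $\mathbb E(q-q')^2\le2b\kappa$.

Suppose the general claim fails. The weights are bounded and $|\mathbb E(q-q')|\le2\kappa$. So there are $\delta>0$ and a sequence of balanced pairs with $\kappa\to0$ for which $\mathbb E(q-q')_+\ge\delta$ and $\mathbb E(q-q')_-\ge\delta$.

By Lemma 3.3, $\lambda<\lambda'$ and $t_\pm\in[a+\delta,b-\delta]$. In particular, $s\in\partial\phi(t_+)$ stays bounded. Convexity gives $\Lambda\ge\psi(t_++(q-q')_+)-\min\psi$. Jensen's inequality and (3.1) then yield
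$$\psi(t_++\delta)-\min\psi\to0,\qquad\text{and likewise}\qquad\psi(t_--\delta)-\min\psi\to0.$$

Pass to a subsequence with $s\to s^*$ and $t_\pm\to t^*_\pm$. Then $\phi(t)-s^*t$ is minimal throughout $[t^*_--\delta,\,t^*_++\delta]$. Eventually $t_+$ is interior to this interval, which forces $s=s^*$. But then $t_+\ge t^*_++\delta$, a contradiction. □

### 3.4. Smooth Generators: The Exponent

**Definition 3.2** (Regularity and Visibility). The pair $(\phi,\rho)$ is *regular* if $\rho<\bar\rho$, $\phi\in C^2(a,b)$, and there is a finite set $\mathcal Z\subset[a,b]$ with two properties:

- near each $z\in\mathcal Z$, $\phi''(t)\asymp|t-z|^{p_z-2}$ for some $p_z>2$;
- outside any neighborhood of $\mathcal Z$, $\phi''$ is bounded away from zero.

A point $t\in(a,b)$ is *visible* if $(1,\rho)$ lies in the closed triangle with vertices $(a,\phi(a))$, $(t,\phi(t))$, $(b,\phi(b))$. The *exponent* $p$ is the largest $p_z$ over visible $z\in\mathcal Z$, or $2$ if there is no such $z$.

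**Theorem 3.3** (Exact Exponent). *For regular $(\phi,\rho)$ and $\varepsilon\le c_\phi$, both $\omega(\varepsilon)$ and $\Omega(\varepsilon)$ lie between $c_\phi\varepsilon^{1/p}$ and $C_\phi\varepsilon^{1/p}$.*

*Proof.* By Lemma 3.2 it suffices to estimate $\omega(\kappa)$ for small $\kappa$.

**Lower bound.** Let $z$ be a visible point attaining $p$. If $p=2$, take $z=1$. Let $(\pi_a,\pi_z,\pi_b)$ be the barycentric coordinates of $(1,\rho)$ in the triangle of $z$. Since $\rho<\bar\rho$, we have $\pi_z>0$.

For small $r>0$, put $x_\pm=\phi'(z\pm r)$. The multiplier $\theta=(0,1)$ has $T_\theta(x_\pm)=z\pm r$. By strict convexity, some $\theta'$ with $\lambda'>0$ has $T_{\theta'}(x_\pm)=z\pm r/2$. Let
$$X\in\{-M,\ x_-,\ x_+,\ M\}\quad\text{with probabilities}\quad\pi_a,\ \pi_z/2,\ \pi_z/2,\ \pi_b.\tag{3.2}$$
As $M\to\infty$, both weights tend to $a$ and $b$ at the outer points. Also $\phi(z+r)+\phi(z-r)-2\phi(z)\le C_\phi r^p$. The maps $T_\theta,T_{\theta'}$ are continuous, so for large $M$ and after a slight smoothing of $X$, both multipliers are $C_\phi r^p$-balanced. Their weights are at distance at least $c_\phi r$.

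**Upper bound.** We use the notation of Lemma 3.3. If $q-q'$ has constant sign, then $\|q-q'\|_{L^2}\le\sqrt{2b\kappa}$. Otherwise $\lambda<\lambda'$, the point $t_0:=t_-=t_+$ lies in $(a,b)$, and $s=\phi'(t_0)$.

The visible points form a compact set $J\subset(a,b)$. Fix $\delta_0>0$ so that the closed $2\delta_0$-neighborhood of $J$ lies in $(a,b)$ and misses $\mathcal Z\setminus J$. Require also that distinct points of $\mathcal Z'=\mathcal Z\cup\{a,b\}$ be more than $6\delta_0$ apart.

**Case 1: $\operatorname{dist}(t_0,J)\le\delta_0$.** Here $|s|\le C_\phi$. Integrating $\phi''$ twice gives $\psi(t_0+u)-\psi(t_0)\ge c_\phi|u|^p$ for $|u|\le\delta_0$. By convexity this extends to all $t_0+u\in I$. Hence
$$\Lambda\ge\psi(t_0+q-q')-\psi(t_0)\ge c_\phi|q-q'|^p,$$
and (3.1) gives $\|q-q'\|_{L^2}\le\|q-q'\|_{L^p}\le C_\phi\kappa^{1/p}$.

**Case 2: $\operatorname{dist}(t_0,J)>\delta_0$.** We show that $\mathbb E|q-q'|\le C_\phi\kappa$, which suffices because $|q-q'|\le b$.

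There is $\delta\in(0,\delta_0/4]$, depending only on $(\phi,\rho)$, such that for $\kappa\le\delta$,
$$\mathbb P\big(\operatorname{dist}(q',\{a,t_0,b\})\ge\delta\big)\ge\delta.\tag{3.3}$$
Otherwise a weak limit of laws of $q'$ would have mean $1$, have $\phi$-mean $\rho$, and be supported on $\{a,t^*,b\}$ with $t^*\notin J$. This contradicts the definition of $J$ or the inequality $\rho<\bar\rho$.

Put $H=1+|s|$. We have $|\psi'(t)|\ge c_\phi H$ whenever $t\in(a,b)$ and $|t-t_0|\ge\delta$. Indeed, if $t\ge t_0+\delta$, then $s\le\phi'(b-\delta)$ and $\psi'(t)\ge\max\{c_\phi,\ \phi'(a+\delta)-s\}$. The other side is symmetric. Thus $\Lambda\ge c_\phi H|q-q'|$ when $|q'-t_0|\ge\delta$, and (3.1) gives
$$\mathbb E\big[|q-q'|\,;\ |q'-t_0|\ge\delta\big]\le C_\phi\kappa.\tag{3.4}$$

By (3.4), some outcome of the event in (3.3) has $|q-q'|\le C_\phi\kappa\le\delta/2$. At that outcome, both weights lie in $[a+\delta/2,b-\delta/2]$, where $\phi''$ is bounded, and $\lambda\psi'(q)=X-x_0=\lambda'\psi'(q')$. Hence $\lambda>0$ and
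$$\log(\lambda'/\lambda)\le C_\phi\kappa/H.\tag{3.5}$$

It remains to treat $q'$ near $t_0$, and one side will be enough. Let $z$ be a nearest point of $\mathcal Z'$ to $t_0$. By symmetry, assume $z\le t_0$. The interval $[t_0,t_0+2\delta]$ stays a fixed distance from $\mathcal Z'\setminus\{z\}$, and on it
$$\psi'(t)\le C_\phi H\phi''(t).$$
If $z\in\mathcal Z$, this follows from $\psi'(t)=\int_{t_0}^t\phi''$ and $\phi''(t)\asymp(t-z)^{p_z-2}$. Otherwise it follows from $\phi''\ge c_\phi$ and $\phi'\le C_\phi$.

Suppose now that $X>x_0$ and $q'<t_0+\delta$, and put $q''=\min\{q,t_0+2\delta\}$. Optimality gives $\lambda\psi'(q'')\le X-x_0=\lambda'\psi'(q')$. Therefore
$$\frac{q''-q'}{C_\phi H}\le\int_{q'}^{q''}\frac{\phi''}{\psi'}\le\log\frac{\lambda'}{\lambda}.$$
By (3.5), $q''-q'\le C_\phi\kappa<\delta$, so $q''=q$. Together with (3.4), this gives $\mathbb E(q-q')_+\le C_\phi\kappa$. The bound $|\mathbb E(q-q')|\le2\kappa$ completes the proof. □

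**Example 3.1.** KL and Cressie–Read generators restricted to $[0,b]$ have $\mathcal Z\subset\{0\}$, so $\Omega(\varepsilon)\asymp\sqrt\varepsilon$. The generator $|t-1|^p$ on $[0,b]$, with $p\ge2$ and $\rho<\bar\rho$, has exponent $p$.

For $\phi(t)=(t-2)^4+4t-5$ on $[0,3]$, the flat point $z=2$ has the triangle $(0,11),(2,3),(3,8)$. Thus $\Omega(\varepsilon)\asymp\varepsilon^{1/4}$ for $7\le\rho<10$, while $\Omega(\varepsilon)\asymp\sqrt\varepsilon$ for all smaller and all larger radii.

## 4. An Optimal Algorithm for Compact Domains

Fix $\boldsymbol w_0\in\mathscr C$, a minimizer $\boldsymbol w^\star$ of $F$, and a failure probability $\zeta\in(0,1)$. With a sufficiently large constant $C$, set
$$K=\lceil N(2+L/\sigma)^2\rceil,\qquad\varepsilon_1=\varepsilon+C\,\frac{d\log K+\log(1/\zeta)}N,\qquad\kappa=\sqrt{\frac{\log(4/\zeta)}N}.$$
For the upper bounds we assume $\varepsilon_1\le c$ and $\kappa\le c_\phi$.

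### 4.1. Filtering and Shrinking

We filter subgradients and loss increments together, using
$$\boldsymbol z(\boldsymbol w;\xi)=\Big(\boldsymbol v(\boldsymbol w;\xi),\ \frac{\ell(\boldsymbol w;\xi)-\ell(\boldsymbol w_0;\xi)}D\Big)\in\mathbb R^{d+1}.$$
The increment is the integral of $\langle\boldsymbol v,\boldsymbol w-\boldsymbol w_0\rangle$ along a segment. By Minkowski's inequality its variance is at most $\sigma^2D^2$, so $\|\mathrm{Cov}(\boldsymbol z)\|_{\rm op}\le2\sigma^2$.

**Fact 4.1** (A Large Subset with Bounded Covariance; from [5, Theorem 1.4]). *There is an absolute constant $C_0$ with the following property. Let $\boldsymbol z_1,\dots,\boldsymbol z_N\in\mathbb R^k$, $k\ge2$, be i.i.d. with mean $\boldsymbol\mu$ and covariance of norm at most $2\sigma^2$. Suppose $\varepsilon_1\le1/C_0$ and $N\ge C_0(k\log k+\log(1/\tau))/\varepsilon_1$. With probability at least $1-\tau$, some set $S$ of at least $(1-\varepsilon_1)N$ indices satisfies $\big\|\frac1N\sum_{i\in S}(\boldsymbol z_i-\boldsymbol\mu)(\boldsymbol z_i-\boldsymbol\mu)^\top\big\|_{\rm op}\le C_0\sigma^2$.*

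**Algorithm 1: Oracle$(\boldsymbol w)$**

1. Put $\tilde{\boldsymbol z}_i=\boldsymbol z(\boldsymbol w;\tilde\xi_i)$ and $\beta_i=1$ for all $i$.
2. Compute the normalized $\beta$-weighted mean $\boldsymbol m$ and covariance of the $\tilde{\boldsymbol z}_i$. Let $\nu$ be the top eigenvalue, with unit eigenvector $\boldsymbol e$.
3. If $\nu>4C_0\sigma^2$, put $\tau_i=\langle\tilde{\boldsymbol z}_i-\boldsymbol m,\boldsymbol e\rangle^2$, replace each $\beta_i$ by $\beta_i(1-\tau_i/\max_{j:\beta_j>0}\tau_j)$, and return to Step 2.
4. Shrink the vectors: $\hat{\boldsymbol z}_i=(\hat{\boldsymbol v}_i,\hat\ell_i):=\boldsymbol m+\beta_i(\tilde{\boldsymbol z}_i-\boldsymbol m)$.
5. Find an optimal weight $(q_i)$ for the losses $\ell(\boldsymbol w_0;\tilde\xi_i)+D\hat\ell_i$ under the *uniform* law on all $N$ indices.
6. Return $\boldsymbol g=\frac1N\sum_iq_i\hat{\boldsymbol v}_i$.

Steps 1–3 are the standard filter [4], whose short analysis we include. Step 5 is a convex program. Solving it only to a given additive accuracy adds that accuracy to the final error.

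**Lemma 4.1** (Filter Guarantee). *On the event of Fact 4.1 for the clean vectors at $\boldsymbol w$, the filter stops within $N$ rounds, and*
$$\frac1N\sum_i(1-\beta_i)\le4\varepsilon_1,\qquad\|\boldsymbol m-\boldsymbol\mu\|_2\le C\sigma,\qquad\Big\|\frac1N\sum_i(\hat{\boldsymbol z}_i-\boldsymbol\mu)(\hat{\boldsymbol z}_i-\boldsymbol\mu)^\top\Big\|_{\rm op}\le C\sigma^2.$$
*In particular, $\|\boldsymbol g\|_2\le L+Cb\sigma$.*

*Proof.* Remove the corrupted indices from $S$, so that $|S^c|\le2\varepsilon_1N\le N/8$. Write $\beta(A)=\frac1N\sum_{i\in A}\beta_i$. We show by induction that $S$ has lost no more of its $\beta$-mass than $S^c$. This implies the first bound, and also $\beta(S)\ge3/4$.

Let $\boldsymbol m_S$ be the weighted mean on $S$. The variance between the groups $S$ and $S^c$ is at most $\nu$ in each direction, which gives
$$\beta(S)\|\boldsymbol m_S-\boldsymbol m\|_2^2\le\beta(S^c)\,\nu\le\nu/8.$$
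If $\nu>4C_0\sigma^2$, then $\frac1N\sum_{i\in S}\beta_i\tau_i\le C_0\sigma^2+\nu/8\le3\nu/8$. The sum over all indices is at least $3\nu/4$, so the induction continues.

Each round sets a new $\beta_i$ to zero. At termination, $\|\boldsymbol m-\boldsymbol m_S\|_2$ and $\|\boldsymbol m_S-\boldsymbol\mu\|_2$ are both at most $C\sigma$. The third bound follows from $\beta_i^2\le\beta_i$. The bound on $\boldsymbol g$ holds because the $q_i$ average to one and lie in $[0,b]$. □

### 4.2. Sampling Error

The next lemma separates the fluctuation of $X$ from that of $Y$. Only the latter will be subject to a union bound. Write $\mathbb P_N$ for the clean empirical law.

**Lemma 4.2** (Sampling an Increment). *Let $X$ be integrable, $\mathbb EY^2\le1$ and $|Y|\le\varepsilon_1^{-1/2}$. Outside an event of probability $C\sqrt Ne^{-\varepsilon_1N}$, the following holds. If the empirical and true distribution functions of $X$ differ uniformly by at most $\kappa$, then*
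$$|\Delta_{\mathbb P_N}(X,Y)-\Delta_{\mathbb P}(X,Y)|\le Cb\sqrt{\varepsilon_1}+\omega(2B\kappa).$$

*Proof.* Put $k_s=(X+Y-s)_+-(X-s)_+$ and $k_{-\infty}=Y$. Then
$$h_\theta(X+Y)-h_\theta(X)=aY+\int k_s\,\mathrm dT_\theta(s).$$
The positive and negative parts of $k_s$ are continuous and nonincreasing in $s$, and they are bounded by $|Y|$. For each part, choose at most $C/\sqrt{\varepsilon_1}\le C\sqrt N$ values of $s$, including $\pm\infty$, with consecutive expectations at most $\sqrt{\varepsilon_1}$ apart.

At each chosen value, Bernstein's inequality bounds the deviation by $C\sqrt{\varepsilon_1}$, except with probability $2e^{-\varepsilon_1N}$. Monotonicity extends the bound to all $s$. Hence
$$\sup_\theta\big|(\mathbb P_N-\mathbb P)[h_\theta(X+Y)-h_\theta(X)]\big|\le Cb\sqrt{\varepsilon_1}.\tag{4.1}$$

Now put $e(\theta)=(\mathbb P_N-\mathbb P)h_\theta(X)$. The vector $\Gamma(T_\theta(x))$ is a subgradient of $h_\theta(x)$ in $\theta$. Since $T_\theta$ is monotone, each coordinate of this vector has total variation at most $2B$ in $x$. Integration by parts bounds its empirical deviation by $2B\kappa$. Integrating along segments in $\Theta$ shows that $e$ is $2B\kappa$-Lipschitz.

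Define $U$ with this $e$ as in Lemma 2.1(i). Then $U(0)=R_{\mathbb P_N}(X)$, and (4.1) gives $|U(1)-R_{\mathbb P_N}(X+Y)|\le Cb\sqrt{\varepsilon_1}$. The minimizers with and without $e$ are both $2B\kappa$-balanced. So the derivatives of $U(u)$ and $R_{\mathbb P}(X+uY)$ differ by at most $\omega(2B\kappa)$. Integrate over $[0,1]$. □

### 4.3. The Optimization Guarantee

Let $\mathrm{Round}(\boldsymbol y)$ round each coordinate to the nearest multiple of $2D/\sqrt{dK}$ and then project onto $\mathscr C$. It moves points of $\mathscr C$ by at most $D/\sqrt K$. By comparing volumes, $\mathscr G=\mathrm{Round}(\mathscr C)$ has at most $K^{2d}$ points.

**Algorithm 2: Projected Subgradient Method on a Grid**

1. Set $\boldsymbol y_1=\boldsymbol w_0$.
2. For $k=1,\dots,K$, put $\boldsymbol w_k=\mathrm{Round}(\boldsymbol y_k)$ and $\boldsymbol g_k=\mathrm{Oracle}(\boldsymbol w_k)$, and update $\boldsymbol y_{k+1}=\mathrm{Proj}_{\mathscr C}\big(\boldsymbol y_k-\frac{D}{(L+b\sigma)\sqrt K}\boldsymbol g_k\big)$.
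3. Return $\bar{\boldsymbol w}=\frac1K\sum_{k=1}^K\boldsymbol w_k$.

**Theorem 4.1** (Outlier-Robust DRO). *Let $I$ be compact, let Assumption 2.1 hold, and suppose $\varepsilon_1\le c$ and $\kappa\le c_\phi$. Algorithm 2 makes $K$ calls to the polynomial-time Algorithm 1. With probability at least $1-\zeta$,*
$$F(\bar{\boldsymbol w})-F(\boldsymbol w^\star)\le C\mathcal E,\qquad\mathcal E:=\sigma D\big(\Omega(\varepsilon)+\omega(2B\kappa)+b\sqrt{\varepsilon_1}\big).$$

*Proof.* Put $X=\ell(\boldsymbol w_0;\xi)$. For $\boldsymbol w\in\mathscr G$, define $\boldsymbol u_1=(\boldsymbol 0,D)$ and $\boldsymbol u_2=(\boldsymbol w^\star-\boldsymbol w,D)$. By convexity of the loss,
$$X+\langle\boldsymbol z,\boldsymbol u_1\rangle=\ell(\boldsymbol w;\xi),\qquad X+\langle\boldsymbol z,\boldsymbol u_2\rangle\le\ell(\boldsymbol w^\star;\xi).\tag{4.2}$$
Rescale the loss so that $2\sigma D=1$. For $\boldsymbol u\in\{\boldsymbol u_1,\boldsymbol u_2\}$, the variable $Y=\langle\boldsymbol z-\boldsymbol\mu,\boldsymbol u\rangle$ then has $\mathbb EY^2\le1$. Let $\bar Y$ be $Y$ clipped to $\pm\varepsilon_1^{-1/2}$.

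**The good event.** By the Dvoretzky–Kiefer–Wolfowitz inequality [13], the distribution functions of $X$ differ by at most $\kappa$, except with probability $2e^{-2N\kappa^2}\le\zeta/2$. For each $\boldsymbol w\in\mathscr G$ and both choices of $\boldsymbol u$, we also require that:

- the conclusion of Fact 4.1 holds;
- the conclusion of Lemma 4.2 holds for $(X,\bar Y)$;
- at most $2\varepsilon_1N$ clean samples are clipped.

The last condition is controlled by the Chebyshev and Chernoff inequalities. These requirements fail with total probability at most $CK^{2d}\sqrt Ne^{-c\varepsilon_1N}\le\zeta/2$. They involve only the clean samples, so they hold against any adversary.

**The oracle error.** Let $R_N$ and $\Delta_N$ refer to the uniform law on the indices. Put $\tilde X_i=\ell(\boldsymbol w_0;\tilde\xi_i)$ and $\hat Y_i=\langle\hat{\boldsymbol z}_i-\boldsymbol\mu,\boldsymbol u\rangle$. By Lemma 4.1, $\frac1N\sum_i\hat Y_i^2\le C$. Since $\tilde X$ and $X$ differ on at most $\varepsilon N$ indices,
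$$|\Delta_N(\tilde X,\hat Y)-\Delta_N(X,\hat Y)|\le C\,\Omega(\varepsilon).$$

At an index that is neither corrupted nor clipped, $|\hat Y_i-\bar Y_i|\le(1-\beta_i)(C+\varepsilon_1^{-1/2})$. There are at most $3\varepsilon_1N$ other indices, and we apply Cauchy–Schwarz to them. This gives $\frac1N\sum_i|\hat Y_i-\bar Y_i|\le C\sqrt{\varepsilon_1}$. Also $\mathbb E|Y-\bar Y|\le\sqrt{\varepsilon_1}$.

Apply (2.1) to these two bounds, use Lemma 4.2, and restore the constant $\langle\boldsymbol\mu,\boldsymbol u\rangle$. We obtain
$$\big|\Delta_N(\tilde X,\langle\hat{\boldsymbol z},\boldsymbol u\rangle)-\Delta_{\mathbb P}(X,\langle\boldsymbol z,\boldsymbol u\rangle)\big|\le C\mathcal E.\tag{4.3}$$
The weight in Step 5 is feasible, and it is optimal for $\tilde X+\langle\hat{\boldsymbol z},\boldsymbol u_1\rangle$. By (4.3), (4.2) and monotonicity, for every $\boldsymbol w\in\mathscr G$,
$$\langle\boldsymbol g,\boldsymbol w^\star-\boldsymbol w\rangle\le R_N(\tilde X+\langle\hat{\boldsymbol z},\boldsymbol u_2\rangle)-R_N(\tilde X+\langle\hat{\boldsymbol z},\boldsymbol u_1\rangle)\le F(\boldsymbol w^\star)-F(\boldsymbol w)+C\mathcal E.\tag{4.4}$$

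**The optimization error.** Telescope $\|\boldsymbol y_k-\boldsymbol w^\star\|_2^2$, using $\|\boldsymbol g_k\|_2\le C(L+b\sigma)$ and $\|\boldsymbol w_k-\boldsymbol y_k\|_2\le D/\sqrt K$. This gives
$$\frac1K\sum_k\langle\boldsymbol g_k,\boldsymbol w_k-\boldsymbol w^\star\rangle\le\frac{C(L+b\sigma)D}{\sqrt K}\le\frac{Cb\sigma D}{\sqrt N}\le C\mathcal E.$$
Averaging (4.4) over the iterates and using convexity of $F$ finishes the proof. □

### 4.4. Matching Lower Bounds

**Theorem 4.2** (Lower Bounds). *Let $I$ be compact. For every algorithm and each bound below, there is an instance of Assumption 2.1 with $L\le(1+b)\sigma$ on which the error is at least that bound with probability at least $1/10$:*

1. *$c\,\sigma D\,\Omega(\varepsilon)$, for every $N$;*
2. *$c\,\sigma D\sqrt{d/N}$, for $N\ge d$;*
3. *$c_\phi\,\sigma DN^{-1/(2p)}$, if $(\phi,\rho)$ is regular and either $p=2$ or $(1,\rho)$ is interior to the triangle of some $z\in\mathcal Z$ with $p_z=p$.*

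*Proof.* (1) Choose laws at distance at most $\varepsilon/3$ whose increments differ by at least $\Omega(\varepsilon/3)/2\ge\Omega(\varepsilon)/6$. Since $\Delta(X,Y)=\int_0^1R'(X+uY;Y)\,\mathrm du$, the directional derivatives differ by at least this much at some $u$. Apply Lemma 3.1.

(2) Let $\ell=MG+\langle\boldsymbol w,\boldsymbol\xi\rangle$, with independent $G\sim\mathcal N(0,1)$ and $\boldsymbol\xi\sim\mathcal N(\boldsymbol\mu,\sigma^2\mathrm{Id})$. Let $\mathscr C$ be the centered cube of diameter $D$. Then
$$F(\boldsymbol w)=\langle\boldsymbol\mu,\boldsymbol w\rangle+R(G)\sqrt{M^2+\sigma^2\|\boldsymbol w\|_2^2}.$$
The oscillation of the second term on $\mathscr C$ vanishes as $M\to\infty$, which leaves the classical linear problem.

Draw $\boldsymbol\mu$ uniformly from $\{\pm\sigma/\sqrt N\}^d$. For each $j$, any algorithm has $w_j\mu_j\ge0$ with probability at least $\mathbb P(G>1)>0.15$. With probability at least $1/10$, this happens in at least $d/20$ coordinates. Each such coordinate costs at least $\sigma D/(2\sqrt{dN})$.

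(3) Use the four points in (3.2), without smoothing. All three barycentric coordinates are now positive, also for $z=1$. Changing them by at most $C_\phi r^p$ gives a law $\mathbb P$ under which $T_\theta(X)$ meets both constraints with equality. Obtain $\mathbb P'$ from $\theta'$ in the same way.

Let $Y$ take the values $0,-1,1,0$ at the four points. By Lemma 2.1(ii), the two directional derivatives are $(\pi_z+O(r^p))r$ and $(\pi_z+O(r^p))r/2$. The masses are bounded below, so $\mathrm{KL}(\mathbb P\|\mathbb P')\le C_\phi r^{2p}$. With $r=c_\phi N^{-1/(2p)}$, Pinsker's inequality gives $\mathrm{TV}(\mathbb P^N,\mathbb P'^N)\le1/3$. Apply Lemma 3.1. □

The condition in part 3 excludes at most one radius for each $z\in\mathcal Z$. Combining Theorems 3.1–3.3, 4.1 and 4.2 with Lemma 3.2 answers the question posed in the introduction.

**Corollary 4.1** (Minimax Error). *Consider the minimax error under Assumption 2.1, at failure probability $1/20$ and with $L/\sigma$ fixed and sufficiently large.*

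1. *It tends to zero as $N\to\infty$ and then $\varepsilon\to0$ if and only if $\operatorname{dom}\phi$ is compact.*
2. *In the compact case, for $0<\varepsilon\le c_\phi$ and all large $N$, it lies between $c\,\sigma D\,\Omega(\varepsilon)$ and $C\sigma D\,\Omega(\varepsilon)$.*
3. *Under the hypotheses of Theorem 4.1 and Theorem 4.2(3), it is given by (1.2), up to constants depending on $(\phi,\rho)$ and a factor $\sqrt{\log K}$ in the last term.*

### 4.5. Comparison to Earlier Guarantees

For CVaR, [12, Theorem 4.1] gives error $O(G\|\boldsymbol x_0-\boldsymbol x^\star\|_2\sqrt\varepsilon/\alpha)$ from $\tilde O(d/\varepsilon^2)$ samples. There $G^2$ bounds the uncentered second moment of the gradient. The variable $\boldsymbol x=(\boldsymbol w,\gamma)$ includes the value-at-risk, so the bound also depends on the loss values.

Theorems 3.2 and 4.1 give error $O(\sigma D\sqrt\varepsilon/\alpha)$, which involves only the centered covariance and distances in $\boldsymbol w$. For fixed $\alpha$, $\tilde O(d/\varepsilon+1/\varepsilon^2)$ samples suffice. Lemma 3.2 and Theorem 4.2(1) show that the scaling $\sqrt\varepsilon/\alpha$ is optimal for small $\varepsilon$, as conjectured in [12].

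For Cressie–Read balls with $m>2$, [12, Theorem 4.2] states error $O(\sqrt\varepsilon)$ under gradient moments, which may seem to conflict with Theorem 3.1. That procedure receives corrupted single-sample subgradients of the dual objective
$$f_m(\boldsymbol w,\gamma)=s_m\|(\ell-\gamma)_+\|_{L^{m_*}}+\gamma,\qquad s_m>1,\quad m_*=\tfrac m{m-1}.$$
Each of these subgradients contains the *population* norm $\|(\ell-\gamma)_+\|_{L^{m_*}}$.

This extra information cannot be dispensed with, even when $\gamma$ is confined to a fixed interval. Take $\ell=M\mathbb 1_A$ and $\gamma\in[-1,0]$, so that all loss gradients vanish. If $A$ is null, $f_m$ has slope $1-s_m<0$ in $\gamma$. If $A$ has probability $\delta$, the slope tends uniformly to $1-s_m\delta^{1/m_*}$ as $M\to\infty$, and this exceeds $1/2$ for small $\delta$. The coupling in Lemma 3.1 then forces constant error on any algorithm that sees only the corrupted samples. Uncapped Cressie–Read balls therefore need an assumption beyond gradient moments, such as the loss moments of [17].

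## 5. Conclusion

Bounded subgradient covariance makes $f$-divergence DRO robust to outliers exactly when the generator has compact domain. In that case one efficient algorithm attains the optimal contamination error. For regular generators, the exponent is set by the flat points whose inscribed triangles contain $(1,\rho)$.

We did not optimize the breakdown point or the running time. We have not shown that the logarithm in (1.2) is necessary, and the sampling term $\omega(2B\kappa)$ is matched only under the hypothesis of Theorem 4.2(3). A corresponding classification of all law-invariant coherent risk measures under contamination is a natural next question.
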